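\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE Exact group-wise error of importance-weighted estimators and the optimal robustness-accuracy tradeoff}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lai and Muthukumar determined, up to constant factors, the group-wise error exponents of cost-sensitive ridge and minimum-norm estimators on a Gaussian mixture with a spurious feature. Their theorem needs isotropic noise, dimension $d\gtrsim n^2\log n$, and a signal strength between $n\log n$ and $d/n$. We give a finite-sample formula with the exact constant. It allows any number of groups, arbitrary means and weights, and any covariance satisfying two explicit spectral conditions. For isotropic noise $d\ge 2n$ is enough, whatever the signal. We then answer their question of whether the resulting robustness-accuracy tradeoff is information-theoretically optimal. When the orientation of the features is unknown, we determine the majority and minority errors that any learning rule can attain. For $d\gg n$, cost-sensitive interpolation is optimal among linear classifiers. A nonlinear classifier does better, and under strong imbalance it attains the best exponent of both groups at once.
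\end{abstract}

\section{Introduction}

A classifier that fits its training set can be accurate on average and still fail on a group that is rare in training. A common remedy asks for a larger margin on the rare examples. Lai and Muthukumar~\cite{LM} studied this remedy in a Gaussian mixture with a spurious feature~\cite{Sagawa,Behnia}. There are $n_+$ majority and $n_-$ minority examples with adjustment weights $\Delta_\pm$, and $R_+$ and $R_-$ are the sum and difference of the core and spurious signal strengths. Their main theorem and its matching lower bound say that the error exponent of group $b\in\{\pm1\}$ is within constant factors of
\begin{equation}\label{eq:LM}
\mathsf E_b=\frac{\alpha_bR_+^2n_b+\alpha_{-b}R_-^2n_{-b}}{d},\qquad
\alpha_b=\frac{n_b/\Delta_b^2}{n_+/\Delta_+^2+n_-/\Delta_-^2}.
\end{equation}
They assume identity covariance, $R_-\ge0$, $d\gtrsim n^2\log(n/\delta)$ and $n\log(n/\delta)\lesssim R_+\lesssim d/n$, where $\delta$ is the failure probability. Since $\alpha_++\alpha_-=1$, the weights trade one group against the other. They ask whether a different estimator could improve this tradeoff.

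Constant-factor bounds cannot decide that question. For $R_-=0$, the choice $\alpha_\pm=1/2$ already brings both expressions in~\eqref{eq:LM} within a factor two of their maxima. The exact constants are needed.

\paragraph{Our contributions:}
Theorem~\ref{thm:main} gives the error of the cost-sensitive estimator on any test group, seen in training or not. It holds for general covariance, every ridge parameter including zero, and arbitrary means. In the regime of~\cite{LM}, it identifies the exponent as
\[
\frac{\big(R_+\sqrt{\alpha_bn_b}+R_-\sqrt{\alpha_{-b}n_{-b}}\big)^2}{2d}.
\]
It implies both bounds of~\cite{LM} without their quadratic condition on $d$ or their lower bound on the signal (Corollary~\ref{cor:LM}). It also covers strong signals and dominant spurious features, where~\eqref{eq:LM} fails.

Theorem~\ref{thm:frontier} determines the attainable pairs of group margins. They form an ellipse for linear classifiers. For general classifiers they form a larger region, whose positive part is a pentagon to leading order when the errors are small. Under strong imbalance, the tradeoff between exponents is therefore entirely a cost of linearity (Corollary~\ref{cor:tradeoff}).

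\paragraph{Organization of paper:}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. The appendices prove the resolvent lemma used there, the corollaries, and Theorem~\ref{thm:frontier}.

\subsection{Related work}\label{sec:related}

The closest work is~\cite{LM}, which sharpened upper bounds of~\cite{Behnia,WangIW}. Since then, Tsigler et al.~\cite{Tsigler} have bounded the margin of unweighted ridge regression on two antipodal clusters, for any signal size and for covariances whose tail has high effective rank. Their bounds are up to constants, and are one-sided under label noise. Hashimoto et al.~\cite{Hashimoto} treat the maximum-margin classifier under weak moment conditions. Both papers allow non-Gaussian noise, which we do not. Mor and Carmon~\cite{Mor} derive closed-form approximations for margin adjustment with isotropic noise and orthogonal means of strength $R_+\asymp\sqrt d$, by replacing the Gram matrix with its expectation. Our isotropic formula has the form that this replacement suggests, multiplied by a factor $\sqrt\omega$ that matters when $d\asymp n$. Table~\ref{tab:comparison} summarizes the comparison.

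Exact constants are known when $d\asymp n$ and the means are bounded, so that the errors are of constant order~\cite{Dobriban,Mignacco,Kini,Loureiro}. Zhang et al.~\cite{Zhang} give a finite-sample version for regularized discriminant analysis, with an additive bound on the error probability. These results do not determine exponentially small errors. In the same regime, \cite{Mignacco} shows that strong regularization is Bayes optimal for two balanced clusters, and \cite{Tiomoko} optimizes regression targets in multi-task learning. These two results are precursors of the linear part of Theorem~\ref{thm:frontier}.

Several of our tools are borrowed. Separating group averages from within-group scatter is classical in discriminant analysis. The fixed point~\eqref{eq:theta} and the resolvent approximations in Lemma~\ref{lem:resolvent} are familiar from ridge regression; see~\cite{Cheng,Misiakiewicz} for dimension-free versions. We need a particular form of the error term, so we prove the lemma from Gordon's inequality~\cite{TOH}, which was applied to interpolation in~\cite{Koehler,HanXu}. The converse in Theorem~\ref{thm:frontier} uses a Lipschitz property known from randomized smoothing~\cite{Salman}.

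\subsection{Notation}

We write $\nm\cdot$ for the Euclidean and operator norms, and $\nm u_A^2=u^\top Au$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. The constant $C$ and the constants in $O(\cdot)$ are universal and may change between occurrences. In hypotheses, $C_0$ is any sufficiently large universal constant.

\begin{table}[htbp]
\caption{Finite-sample results that cover exponentially small errors}\label{tab:comparison}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & Groups & Covariance & $d$ when $\Sigma=I$ & Signal & Exponent\\
\hline\hline
\cite{LM} & two, weighted & $I$ & $\gtrsim n^2\log n$ & $n\log n\lesssim R_+\lesssim d/n$ & up to constants\\
\hline
\cite{Tsigler} & one, label flips & anisotropic & $\gtrsim n$ & any & up to constants\\
\hline
\textbf{Theorem~\ref{thm:main}} & $K$, weighted & anisotropic & $\ge2n$ & any & exact constant\\
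\hline
\end{tabular}
\end{table}

\section{Our group-wise error characterizations}\label{sec:results}

\paragraph{Data distribution.}
An example has a label $y\in\{\pm1\}$, a group $k\in\{1,\dots,K\}$ and a feature $x\sim\mathcal N(y\mu_k,\Sigma)$ in $\R^d$, where $\Sigma\succ0$. Let $M=[\mu_1,\dots,\mu_K]$ and $G=M^\top M$. The \emph{spurious-feature model} of~\cite{LM} has $\Sigma=I$ and two groups $b=\pm1$ with $\mu_b=[\mu_c;b\mu_s]$. There
\[
G=\begin{pmatrix}R_+&R_-\\R_-&R_+\end{pmatrix},\qquad R_\pm=\nm{\mu_c}^2\pm\nm{\mu_s}^2 .
\]

\paragraph{Training dataset.}
We observe $n$ independent examples and condition on their labels $y_i$ and groups $k_i$. The features are the rows of $X\in\R^{n\times d}$. Group $k$ has $n_k\ge1$ examples. Put $N=\operatorname{diag}(n_1,\dots,n_K)$ and $m=n-K\ge1$.

\paragraph{Estimators.}
Given adjustment weights $\Delta_k$, put $v_k=1/\Delta_k$. Any nonzero $v\in\R^K$ is allowed. The cost-sensitive ridge estimator is
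\[
\hw=X^\top(XX^\top+\tau I)^{-1}(v_{k_i}y_i)_{i\le n},\qquad \tau\ge0 .
\]
For $\tau=0$ we require $d\ge n$, and $\hw$ is the cost-sensitive minimum-norm interpolator (cMNI).

\paragraph{Assumptions on data.}
Let $\theta>0$ solve
\begin{equation}\label{eq:theta}
\theta\big(\tau+\tr\Sigma(I+\theta\Sigma)^{-1}\big)=m .
\end{equation}
The left side increases strictly from $0$ to a limit above $m$, so $\theta$ exists and is unique. Define
\[
S=(I+\theta\Sigma)^{-1},\quad T=\Sigma S,\quad \ell=\nm T,\quad \Lambda=\frac m\theta=\tau+\tr T,\quad
\omega=1-\frac{\theta^2\tr T^2}{m},\quad r=\frac{\tr T^2}{\ell^2}.
\]
Here $\omega\in(0,1)$ measures the distance from the interpolation peak, and $r$ is an effective rank. Fix $\delta\in(0,1/2]$ and put $t=K+\log(1/\delta)$.

\begin{assumption}\label{asm}
\textup{(A)} $m\ge C_0t/\omega^2$; \quad\textup{(B)} $r\ge C_0t/\omega^4$.
\end{assumption}

Neither condition involves the means, the weights or the imbalance. For $\Sigma=I$, both hold at every $\tau$ once $n\gtrsim t$ and $d\ge2n$, by Corollary~\ref{cor:iso}. In general $r\ge\max\{(1-\omega)m,\ \tr\Sigma^2/\nm\Sigma^2\}$, because the eigenvalues of $T$ are $\lambda/(1+\theta\lambda)$ with $\lambda$ an eigenvalue of $\Sigma$. So $m\gtrsim t$ suffices whenever $\omega$ stays away from $0$ and $1$.

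\paragraph{Generalization error.}
On a test group with $x\sim\mathcal N(y\mu,\Sigma)$, the error of $\hw$ is exactly $Q(\Gamma(\mu))$, where $\Gamma(\mu)=\mu^\top\hw/\nm\hw_\Sigma$ is the \emph{margin}. We write $\Gamma_k=\Gamma(\mu_k)$ and $\Risk_k=Q(\Gamma_k)$.

\subsection{Error analysis results}

Put $c=(M^\top SM+\Lambda N^{-1})^{-1}v$ and define the deterministic margin
\begin{equation}\label{eq:gamma}
\gamma(\mu)=\frac{\sqrt\omega\;\mu^\top SMc}{\sqrt{\nm{SMc}_\Sigma^2+\tr(T^2)\,c^\top N^{-1}c}} .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, for each fixed $\mu\in\R^d$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\Gamma(\mu)-\gamma(\mu)|\le\frac C\omega\Big(\frac tr\Big)^{1/4}|\gamma(\mu)|
+C\sqrt{\frac{t}{\omega r}\cdot\frac{\mu^\top S\mu}{\ell}} .
\end{equation}
\end{theorem}

The error on the test group is thus $\exp(-(1+o(1))\gamma(\mu)^2/2)$ whenever $\gamma(\mu)\to\infty$ and the right side of~\eqref{eq:main} is $o(\gamma(\mu))$. The ratio $\mu^\top S\mu/\ell$ is at most the squared Bayes margin $\mu^\top\Sigma^{-1}\mu$. Examples with flipped labels form a group with mean $-\mu$, so the theorem also gives a two-sided estimate in the Gaussian case of the label-noise model of~\cite{Tsigler}.

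\begin{corollary}\label{cor:iso}
Let $\Sigma=I$, and let $D$ be the larger root of $(D-d)(D-m)=\tau D$. Then $r=d$, $\omega=1-dm/D^2$, $\mu^\top S\mu/\ell=\nm\mu^2$, and
\begin{equation}\label{eq:iso}
\gamma_k:=\gamma(\mu_k)=\frac{\sqrt\omega\,(G\bar c)_k}{\sqrt{\bar c^\top(G+dN^{-1})\bar c}},\qquad \bar c=(G+DN^{-1})^{-1}v .
\end{equation}
\end{corollary}

For $d\ge n$, the ridge penalty therefore has two effects. It reparametrizes the weights, and it raises the common factor $\omega$ from $1-m/d$ towards $1$.

\begin{corollary}\label{cor:LM}
In the spurious-feature model let $R_-\ge0$, $n\ge C_0t$ and $\kappa:=n(1+R_+)/d\le1/C_0$. Fix $\tau\ge0$ and $\Delta_\pm>0$. With probability at least $1-\delta$, for both groups,
\[
|\Gamma_b-\gamma_b^\circ|\le C\big(\kappa+(t/d)^{1/4}\big)\gamma_b^\circ+C\sqrt{\frac{tR_+}{d}},\qquad
\gamma_b^\circ=\frac{R_+\sqrt{\alpha_bn_b}+R_-\sqrt{\alpha_{-b}n_{-b}}}{\sqrt d}.
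\]
In particular $C^{-1}e^{-C\mathsf E_b}\le\Risk_b\le e^{-\mathsf E_b/C}$.
\end{corollary}

The last sentence is the conclusion of \cite[Theorem 1 and Proposition 1]{LM}, under weaker hypotheses. As $\kappa\to0$, the leading constant does not depend on $\tau$.

Outside this regime the behavior changes. Take $R_-=0$ and $n_-R_+\gg d\gg n$. At $\tau=0$, Eq.~\eqref{eq:iso} gives $\gamma_b^2\sim R_+v_b^2/(v_+^2+v_-^2)$. Equal weights then give $\gamma_\pm^2\sim R_+/2$. The importance weights $\Delta_b=n_b/n$ lower the worst-group value to $R_+n_-^2/(n_+^2+n_-^2)$. As $\tau\to\infty$, $v_b$ is replaced by $n_bv_b$ and the two choices exchange their worst-group values. So the ridge penalty can change the exponent by an unbounded factor. For $R_-<0$, Eq.~\eqref{eq:Gc} below shows that $\gamma_->0$ exactly when
\[
\Big(R_++\frac{(R_+^2-R_-^2)n_+}{D}\Big)\frac{n_-}{\Delta_-}>|R_-|\frac{n_+}{\Delta_+}.
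\]

\subsection{Optimality of the tradeoff}

We now consider arbitrary learning rules in the spurious-feature model. A learner who is told which coordinates are spurious can discard them. We therefore hide the orientation by applying one uniformly random orthogonal matrix to both means. The learner sees the features, labels and groups, and knows $R_\pm$. Probabilities include the random orientation. For rotation-equivariant rules such as $\hw$, they equal the probabilities at any fixed orientation.

The learner outputs a measurable $f:\R^d\to[0,1]$, the probability of predicting $+1$. Let $\Risk_b(f)$ be its error on group $b$ with equally likely labels, and let $\Gamma_b(f)=Q^{-1}(\Risk_b(f))$. We call $f$ \emph{linear} if $f(x)=\mathbf 1\{w^\top x>0\}$ for some $w\ne0$.

The answer is given by a problem in the plane with \emph{known} means. Choose $q_+,q_-\in\R^2$ with Gram matrix
\[
J=G(G+dN^{-1})^{-1}G,\qquad\text{and put}\quad s_b=\nm{q_b},\quad s_0=\nm{q_++q_-}.
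\]
Call a measurable $\varphi:\R^j\to[0,1]$ \emph{symmetric} if $\varphi(-x)=1-\varphi(x)$. For such $\varphi$, let $F_\varphi(x)=\Phi^{-1}(\E\varphi(x+z))$ with $z\sim\mathcal N(0,I_j)$. Define
\[
\mathcal F=\{(F_\varphi(q_+),F_\varphi(q_-)):\varphi\text{ symmetric on }\R^2\},\qquad
\mathcal E=\{(u^\top q_+,u^\top q_-):\nm u\le1\}.
\]

\begin{theorem}\label{thm:frontier}
Suppose $d\ge C_0t$ and $\zeta:=\sqrt{tR_+/d}\le1/C_0$.
\begin{enumerate}
\item[(a)] For every learner, with probability at least $1-\delta$ there is $g\in\mathcal F$ with $|\Gamma_b(f)-g_b|\le C\zeta(1+s_b)$ for both $b$. On the same event, if $f$ is linear, there is $g\in\mathcal E$ with $|\Gamma_b(f)-g_b|\le C\zeta$ for both $b$.
\item[(b)] For every $g\in\mathcal F$, some learner has $|\Gamma_b(f)-g_b|\le C\zeta$ for both $b$, with probability at least $1-\delta$ at every orientation.
\item[(c)] For every boundary point $J\lambda/\nm\lambda_J$ of $\mathcal E$, the cost-sensitive estimator with $v=(G+DN^{-1})(G+dN^{-1})^{-1}G\lambda$ has $(\gamma_+,\gamma_-)=\sqrt\omega\,J\lambda/\nm\lambda_J$.
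\item[(d)] Every $g\in\mathcal F$ satisfies
\begin{equation}\label{eq:pentagon}
g_+\le s_+,\qquad g_-\le s_-,\qquad g_++g_-\le s_0 .
\end{equation}
If $\varrho_\pm\ge0$ satisfy the same inequalities, then some $g\in\mathcal F$ has $Q(g_b)\le e^{-\varrho_b^2/2}$ for both $b$.
\end{enumerate}
\end{theorem}

The hypotheses hold throughout the regime of~\cite{LM}. At $\tau=0$, the weights in (c) are $1/\Delta_b=R_+\lambda_b+R_-\lambda_{-b}$, which are positive if $R_-\ge0$ and $\lambda_\pm>0$. Up to the error in Theorem~\ref{thm:main}, the cMNI thus traces the linear frontier with its exponents multiplied by $1-m/d$. A large ridge penalty removes this factor.

\begin{corollary}\label{cor:tradeoff}
Let $R_-=0$ and $n_+\ge n_-$, so that $s_b^2=n_bR_+^2/(d+n_bR_+)$. Fix $\delta$, and let $R_+/d\to0$ and $s_-\to\infty$. Put $e_b=2\log(1/\Risk_b(f))/s_b^2$. Each statement below holds with probability at least $1-\delta$.
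\begin{enumerate}
\item[(i)] Every learner has $e_b\le1+o(1)$. Every linear learner has $e_++e_-\le1+o(1)$.
\item[(ii)] If $s_-/s_+\to0$, some learner has $e_+\to1$ and $e_-\to1$.
\item[(iii)] If $s_+^2=3s_-^2$, the best worst-group exponent is $(1+o(1))s_-^2/2$. Among linear learners it is $(1+o(1))3s_-^2/8$.
\end{enumerate}
\end{corollary}

In the regime of~\cite{LM}, the condition in (ii) is just $n_-/n\to0$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has four steps. We first separate the group averages from the remaining noise. Steps 2 and 3 remove these two sources of randomness in turn, and Step 4 is a deterministic perturbation argument. The errors are measured in a norm adapted to the means, which is why the size of the signal never has to be bounded.

``With high probability'' will mean with probability at least $1-\delta/100$. Put
\[
\rho=\theta\ell<1,\qquad\varepsilon=\sqrt{t/m},\qquad\eta=\sqrt{t/r}.
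\]
From $\tr T^2\le\ell\Lambda$ we get $1-\omega\le\rho$ and $r\le m/\rho$. Hence $\rho\varepsilon\le\eta$, that is, $\theta\varepsilon\le\eta/\ell$. Assumption~\ref{asm} makes $\varepsilon/\omega$ and $\sqrt\eta/\omega$ as small as we need.

\medskip\noindent\textbf{Step 1.}
Multiplying the $i$th row of $X$ and the $i$th target by $y_i$ does not change $\hw$. Neither does multiplying the design and the targets by an $n\times n$ orthogonal matrix. Choose one whose first $K$ rows are the normalized group indicators. The design becomes $[U^\top;W]$ and the target vector becomes $[N^{1/2}v;0]$, where
\[
U=A+\Sigma^{1/2}H,\qquad A=MN^{1/2},\qquad W=Z\Sigma^{1/2}.
\]
The matrices $H\in\R^{d\times K}$ and $Z\in\R^{m\times d}$ are independent and standard Gaussian. Let
\[
B=I-W^\top(WW^\top+\tau I)^{-1}W .
\]
For $\tau>0$ we have $\tau B^{-1}=W^\top W+\tau I$, so $\hw=(UU^\top+\tau B^{-1})^{-1}UN^{1/2}v$. The identity $(UU^\top+\tau B^{-1})BU=U(\tau I+U^\top BU)$ gives
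\begin{equation}\label{eq:w}
\hw=BU\hb,\qquad\hb=(\tau I+U^\top BU)^{-1}N^{1/2}v .
\end{equation}
At $\tau=0$, the matrix $U^\top BU$ is a Schur complement of the almost surely invertible Gram matrix of the design. So~\eqref{eq:w} holds there by continuity.

\medskip\noindent\textbf{Step 2.}
The next lemma, proved in Appendix~\ref{app:resolvent}, replaces $B$ by $S$.

\begin{lemma}\label{lem:resolvent}
Suppose that $\max\{\varepsilon,\sqrt{\rho\varepsilon}\}/\omega$ is below a small universal constant. Fix a subspace of $\R^d$ of dimension at most $K+1$. With high probability, all $u,u'$ in it satisfy
\[
|u^\top(B-S)u'|\le\frac{C\theta\varepsilon}{\omega}\nm{Su}_\Sigma\nm{Su'}_\Sigma,\qquad
\big|\omega\nm{Bu}_\Sigma^2-\nm{Su}_\Sigma^2\big|\le\frac{C\sqrt{\rho\varepsilon}}{\omega}\nm{Su}_\Sigma^2 .
\]
\end{lemma}

We apply it conditionally on $H$, to the span of $\mu$ and the columns of $U$.

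\medskip\noindent\textbf{Step 3.}
The expectations of $\tau I+U^\top SU$ and $U^\top S\Sigma SU$ are
\[
P=A^\top SA+\Lambda I,\qquad V=A^\top S\Sigma SA+r\ell^2I .
\]
Since $S\Sigma S\preceq\ell S$ and $r\ell^2\le\ell\Lambda$,
\begin{equation}\label{eq:PV}
A^\top SA\preceq P,\qquad V\preceq\ell P .
\end{equation}
Also $\nm{SA\beta}_\Sigma\le\nm\beta_V$ and $\nm\beta\le\nm\beta_V/(\ell\sqrt r)$ for all $\beta\in\R^K$.

Let $F$ be a fixed matrix with $d$ rows and at most $K$ columns, and let $L\succeq0$ be fixed. With high probability, for all $\beta,\beta'$,
\begin{equation}\label{eq:gauss}
|(F\beta')^\top H\beta|\le C\sqrt t\,\nm{F\beta'}\nm\beta,\qquad
\nm{H^\top LH-(\tr L)I}\le C\big(\sqrt{t\tr L^2}+t\nm L\big).
\end{equation}
These are the Gaussian tail bound and the Hanson--Wright inequality, with a union bound over $1/4$-nets in dimension at most $K$~\cite[Chapters 4 and 6]{Vershynin}. We use them with $F=\Sigma^{1/2}SA$, $T\Sigma^{1/2}SA$, $\Sigma^{1/2}S\mu$ and with $L=T,T^2$. For these two choices of $L$, the second bound is at most $C\eta r\ell$ and $C\eta r\ell^2$. Expanding $U=A+\Sigma^{1/2}H$ gives
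\begin{gather*}
|\beta'^\top(\tau I+U^\top SU-P)\beta|\le\frac{C\eta}{\ell}\nm{\beta'}_V\nm\beta_V,\qquad
|\mu^\top S(U-A)\beta|\le\frac{C\eta}{\ell}\nm{S\mu}_\Sigma\nm\beta_V,\\
\nm{SU\beta}_\Sigma^2=\nm{\Sigma^{1/2}SA\beta+TH\beta}^2=(1+O(\eta))\nm\beta_V^2 .
\end{gather*}
Put $E=\tau I+U^\top BU-P$ and $\chi=\nm\mu_S/\sqrt\ell$, so that $\nm{S\mu}_\Sigma\le\ell\chi$. Combine the last display with Lemma~\ref{lem:resolvent} and $\theta\varepsilon\le\eta/\ell$. With probability at least $1-\delta$, for all $\beta,\beta'$,
\begin{align}
|\beta'^\top E\beta|&\le\frac{C\eta}{\omega\ell}\nm{\beta'}_V\nm\beta_V,\label{eq:E1}\\
|\mu^\top(BU-SA)\beta|&\le\frac{C\eta\chi}{\omega}\nm\beta_V,\label{eq:E2}\\
\omega\nm{BU\beta}_\Sigma^2&=\big(1+O(\sqrt\eta/\omega)\big)\nm\beta_V^2 .\label{eq:E3}
\end{align}

\medskip\noindent\textbf{Step 4.}
Let $\beta_*=P^{-1}N^{1/2}v=N^{-1/2}c$. Then~\eqref{eq:gamma} reads $\gamma(\mu)=\sqrt\omega\,\mu^\top SA\beta_*/\nm{\beta_*}_V$. By~\eqref{eq:w}, the difference $\xi=\hb-\beta_*$ satisfies $P\xi=-E\hb$. From~\eqref{eq:E1} and~\eqref{eq:PV},
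\[
\nm\xi_P^2=-\xi^\top E\hb\le\frac{C\eta}{\omega\sqrt\ell}\nm\xi_P\nm\hb_V,
\qquad\text{so}\qquad
\nm\xi_V\le\sqrt\ell\,\nm\xi_P\le\frac{C\eta}{\omega}\nm\hb_V .
\]
Hence $\nm\hb_V=(1+O(\eta/\omega))\nm{\beta_*}_V$, and
\[
|\mu^\top SA\xi|\le\nm\mu_S\nm\xi_P\le\frac{C\eta\chi}{\omega}\nm{\beta_*}_V .
\]
Now~\eqref{eq:E2} and~\eqref{eq:E3}, applied at $\beta=\hb$, give
\[
\mu^\top\hw=\mu^\top SA\beta_*+O(\eta\chi/\omega)\nm{\beta_*}_V,\qquad
\sqrt\omega\,\nm\hw_\Sigma=\big(1+O(\sqrt\eta/\omega)\big)\nm{\beta_*}_V .
\]
Dividing, $\Gamma(\mu)=\big(1+O(\sqrt\eta/\omega)\big)\big(\gamma(\mu)+O(\eta\chi/\sqrt\omega)\big)$, which is~\eqref{eq:main}. \qed

\paragraph{Remark.}
Condition (B) can be dropped if the group averages are kept random. Suppose only that $d\ge K$ and $m\ge C_0t/\omega^4$. Replace $(A,P,V,\eta)$ by $(U,\ \tau I+U^\top SU,\ U^\top S\Sigma SU,\ \varepsilon)$. Then~\eqref{eq:PV} still holds, and \eqref{eq:E1}--\eqref{eq:E3} follow directly from Lemma~\ref{lem:resolvent}. Step 4 gives~\eqref{eq:main} with $m$ in place of $r$ and $\sqrt\omega\,\mu^\top w^\circ/\nm{w^\circ}_\Sigma$ in place of $\gamma(\mu)$, where $w^\circ=SU(\tau I+U^\top SU)^{-1}N^{1/2}v$.

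\section{Conclusion}

One formula describes the group-wise error of cost-sensitive least squares across signal strengths, covariances and ridge penalties. In the spurious-feature model with unknown orientation, no other inductive bias for linear classifiers improves the tradeoff of the tuned ridge estimator to leading order, while nonlinear classifiers do. Our proofs need Gaussian noise with a common covariance, and we do not claim that the power $1/4$ in~\eqref{eq:main} is optimal. The results apply to the cost-sensitive support vector machine only where it equals the cMNI. The optimal tradeoff for anisotropic noise remains open.

\appendix

\section{Proof of the resolvent lemma (Lemma~\ref{lem:resolvent})}\label{app:resolvent}

We use Gordon's comparison inequality in the following form.

\begin{lemma}\label{lem:gordon}
Let the matrix $Z$ and the vectors $g,h$ be independent and standard Gaussian. Let $\psi(x,y)=\psi_1(x)+\psi_2(y)$, with $\psi_1$ continuous and $\psi_2$ a strictly concave quadratic polynomial. For every $a\in\R$,
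\[
\Pr\Big[\inf_x\sup_y\{2y^\top Zx+\psi\}<a\Big]\le2\Pr\Big[\inf_x\sup_y\{2\nm xg^\top y+2\nm yh^\top x+\psi\}<a\Big].
\]
\end{lemma}

\begin{proof}
Theorem II.1(i) of~\cite{TOH} is this inequality for any continuous $\psi$, with $x,y$ restricted to compact sets and with ``$\le a$'' on the right. Apply it to two balls at a level $a'<a$. For a fixed $x$-ball, the maximizers in $y$ are bounded for each realization, so we may let the $y$-radius tend to infinity. Then let the $x$-radius tend to infinity, and let $a'\uparrow a$.
\end{proof}

We call the problem on the right the auxiliary problem. Below, $g\in\R^m$ and $h\in\R^d$, and the lemma is applied in the variable $\Sigma^{1/2}w$.

\paragraph{Reductions.}
It suffices to treat one fixed vector $u=u'$, for an arbitrary $t\ge1$, with failure probability $Ce^{-t}$. Indeed, both claims bound a symmetric form in the Euclidean norm $u\mapsto\nm{Su}_\Sigma$. We may then replace $t$ by $Ct$ and take a union bound over a $1/4$-net with at most $9^{K+1}$ points. We may also assume $\tau>0$. When $d>m$, the quantities $B,\theta,S,\omega$ are continuous at $\tau=0$, so the bounds pass to the limit by Fatou's lemma.

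Put $\nu=\nm{Su}_\Sigma^2=u^\top STu$. For real $s$ with $|s|\rho\le1/2$, define
\[
\theta_s=(1+s)\theta,\qquad S_s=(I+\theta_s\Sigma)^{-1}=S(I+s\theta T)^{-1},\qquad\Lambda_s=\tau+\tr\Sigma S_s .
\]
All these matrices commute, and $\frac23S\preceq S_s\preceq2S$, even if $\theta_s<0$. Hence $\frac23\Lambda\le\Lambda_s\le2\Lambda$. We have $S_s-S=-s\theta ST(I+s\theta T)^{-1}$, $\theta\tr T^2=(1-\omega)\Lambda$ and $1-\omega\le\rho$. It follows that $\Lambda_s/\Lambda=1-s(1-\omega)+O(s^2\rho^2)$, and that
\begin{equation}\label{eq:taylor}
u^\top S_su=u^\top Su-\theta\nu\big(s+O(s^2\rho)\big),\qquad
\theta_s-\frac m{\Lambda_s}=\theta\big(s\omega+O(s^2\rho^2)\big).
\end{equation}
Next, $\tr T^2\le\Lambda^2/m$ and $\ell\le\Lambda/m$. For each fixed $s$, the Gaussian tail bound and the Hanson--Wright inequality therefore give, with probability $1-Ce^{-t}$,
\begin{equation}\label{eq:gh}
\nm g^2=m(1+O(\varepsilon)),\qquad|h^\top\Sigma^{1/2}S_su|\le C\sqrt{t\nu},\qquad
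\tau+h^\top\Sigma S_sh=\Lambda_s+O(\varepsilon\Lambda).
\end{equation}

\paragraph{A lower bound on $u^\top Bu$.}
We have
\[
u^\top Bu=\min_{x\in\R^m}\big\{\nm{u+W^\top x}^2+\tau\nm x^2\big\}
=\min_x\max_w\big\{2x^\top Z\Sigma^{1/2}w+2u^\top w-\nm w^2+\tau\nm x^2\big\}.
\]
Write $p=\nm x$. The auxiliary problem replaces the first term by $2\nm w_\Sigma g^\top x+2p\,h^\top\Sigma^{1/2}w$. For $0<s\le1/2$,
\[
2\nm w_\Sigma g^\top x\ge-\theta_s\nm w_\Sigma^2-p^2\nm g^2/\theta_s .
\]
On the event~\eqref{eq:gh}, the auxiliary maximum over $w$ is therefore at least
\[
\nm{u+p\Sigma^{1/2}h}_{S_s}^2+p^2\Big(\tau-\frac{\nm g^2}{\theta_s}\Big)
\ge u^\top S_su-Cp\sqrt{t\nu}+p^2\Big(\Lambda_s-\frac m{\theta_s}-C\varepsilon\Lambda\Big).
\]
Since $\theta_s\Sigma S_s=I-S_s$ and $S=I-\theta T$,
\[
\theta_s\Lambda_s-m=s\theta(\tau+\tr\Sigma SS_s)\ge\tfrac23s\theta(\tau+\tr TS)=\tfrac23sm\omega .
\]
Thus $\Lambda_s-m/\theta_s\ge\frac49s\omega\Lambda$. Take $s$ to be a large constant times $\varepsilon/\omega$, so that the coefficient of $p^2$ is at least $\varepsilon\Lambda$. Minimizing over $p$ then costs at most $Ct\nu/(\varepsilon\Lambda)=C\varepsilon\theta\nu$. By~\eqref{eq:taylor} and Lemma~\ref{lem:gordon}, with probability $1-Ce^{-t}$,
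\begin{equation}\label{eq:lower}
u^\top Bu\ge u^\top Su-C\varepsilon\theta\nu/\omega .
\end{equation}

\paragraph{A uniform upper bound.}
Let $\Psi(w)=2u^\top w-\nm w^2-\nm{Ww}^2/\tau$. Its maximum is $u^\top Bu$, attained at $w=Bu$. Fix $s$ with $|s|\rho\le1/2$. We claim that, with probability $1-Ce^{-t}$,
\begin{equation}\label{eq:upper}
\Psi(w)\le u^\top S_su+C\varepsilon\theta\nu+\kappa_s\nm w_\Sigma^2\quad\text{for all }w,
\qquad\kappa_s=\theta(s\omega+Cs^2\rho^2+C\varepsilon).
\end{equation}
Apply Lemma~\ref{lem:gordon} to $\inf_w\{\kappa_s\nm w_\Sigma^2-\Psi(w)\}$, writing $\nm{Ww}^2/\tau=\max_x\{2x^\top Z\Sigma^{1/2}w-\tau\nm x^2\}$. In the auxiliary problem put $a=\nm w_\Sigma$, and choose $x=pg/\nm g$ with $p=a\sqrt m/\Lambda_s$. On the event~\eqref{eq:gh}, the auxiliary counterpart of $\Psi(w)$ is at most
\begin{align*}
&2(u-p\Sigma^{1/2}h)^\top w-w^\top S_s^{-1}w+\theta_sa^2-2ap\nm g+\tau p^2\\
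&\qquad\le\nm{u-p\Sigma^{1/2}h}_{S_s}^2+\theta_sa^2-2ap\nm g+\tau p^2\\
&\qquad\le u^\top S_su+Cp\sqrt{t\nu}+a^2\big(\theta_s-m/\Lambda_s+C\varepsilon\theta\big).
\end{align*}
Finally $p\sqrt{t\nu}\le C\varepsilon\theta a\sqrt\nu\le C\varepsilon\theta(a^2+\nu)$. With~\eqref{eq:taylor}, this proves~\eqref{eq:upper}.

\paragraph{Combining the bounds.}
Let $a=\nm{Bu}_\Sigma$. Use~\eqref{eq:upper} at $w=Bu$ with $s=\pm\sqrt{\varepsilon/\rho}$. This is allowed because $|s|\rho=\sqrt{\rho\varepsilon}\le1/2$, and we have $s^2\rho^2\le s^2\rho=\varepsilon$. Together with~\eqref{eq:taylor} and~\eqref{eq:lower}, we get $s(\nu-\omega a^2)\le C\varepsilon(\nu/\omega+a^2)$ for both signs of $s$. That is,
\[
|\nu-\omega a^2|\le C\sqrt{\rho\varepsilon}\,(\nu/\omega+a^2).
\]
Since $C\sqrt{\rho\varepsilon}\le\omega/2$, this gives $a^2\le3\nu/\omega$, and then the second claim of the lemma. Taking $s=0$ in~\eqref{eq:upper} gives
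\[
u^\top Bu\le u^\top Su+C\varepsilon\theta(\nu+a^2)\le u^\top Su+C\varepsilon\theta\nu/\omega .
\]
With~\eqref{eq:lower}, this is the first claim. \qed

\section{Proofs of Corollaries~\ref{cor:iso} and~\ref{cor:LM}}

\subsection{Proof of Corollary~\ref{cor:iso}}
Here $S=T=I/(1+\theta)$, so $r=d$ and $\mu^\top S\mu/\ell=\nm\mu^2$. Put $D=(1+\theta)\Lambda$. Then $D-m=m/\theta>0$ and $D-d=\tau(1+\theta)\ge0$. Their product is $\tau D$, so $D$ is the stated root. Since $\theta/(1+\theta)=m/D$, we get $\omega=1-dm/D^2$. Substituting $c=(1+\theta)\bar c$ in~\eqref{eq:gamma} gives~\eqref{eq:iso}. \qed

\subsection{Proof of Corollary~\ref{cor:LM}}
Let $\tilde G=N^{1/2}GN^{1/2}\succeq0$, whose trace is $nR_+$. Inverting the $2\times2$ matrix in~\eqref{eq:iso} gives, for all parameter values,
\begin{equation}\label{eq:Gc}
(G\bar c)_b=\frac{\big(R_++(R_+^2-R_-^2)n_{-b}/D\big)n_bv_b+R_-n_{-b}v_{-b}}{D\det(I+\tilde G/D)} .
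\end{equation}
Now $D\ge d$, so $\omega=1-O(\kappa)$ and $\nm{\tilde G}/D\le\kappa$. In particular Assumption~\ref{asm} holds. As $R_-\ge0$, all terms in~\eqref{eq:Gc} are nonnegative. Hence
\begin{align*}
(G\bar c)_b&=(1+O(\kappa))\,(R_+n_bv_b+R_-n_{-b}v_{-b})/D,\\
\bar c^\top(G+dN^{-1})\bar c&=v^\top N^{1/2}(\tilde G+dI)(\tilde G+DI)^{-2}N^{1/2}v=(1+O(\kappa))\,d\,v^\top Nv/D^2 .
\end{align*}
Since $n_bv_b/\sqrt{v^\top Nv}=\sqrt{\alpha_bn_b}$, we have $\gamma_b=(1+O(\kappa))\gamma_b^\circ$. Theorem~\ref{thm:main}, applied to both groups with $\delta/2$, gives the first claim.

For large $C_0$, that claim implies $\gamma_b^\circ/2-1\le\Gamma_b\le2\gamma_b^\circ+1$, because $t(1+R_+)/d=\kappa t/n$. Also $\mathsf E_b\le(\gamma_b^\circ)^2\le2\mathsf E_b$. The lower bound on $\Risk_b$ follows from $Q(x)\ge e^{-x^2}/C$. For the upper bound we use $Q(x/2-1)\le e^{-x^2/100}$ for $x\ge0$. This holds for $x\le4$ because $Q(-1)<e^{-0.16}$, and for $x\ge4$ because $Q(x/4)\le e^{-x^2/32}$. \qed

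\section{Proofs of Theorem~\ref{thm:frontier} and Corollary~\ref{cor:tradeoff}}

The data reveal the means only within the plane spanned by the two group averages. We show that averaging a classifier over the orthogonal complement of this plane hardly changes its margins.

\begin{lemma}\label{lem:smooth}
Let $\xi$ be a standard Gaussian vector in $\R^j$.
\begin{enumerate}
\item[(i)] For symmetric $\varphi$, the function $F_\varphi$ is odd and $1$-Lipschitz.
\item[(ii)] Let $\Upsilon$ be a $\sigma$-Lipschitz function of $\xi$, with $\sigma$ below a small universal constant, and let $x=\Phi^{-1}(\E\Phi(\Upsilon))$. Then $|\E\Upsilon-x|\le C\sigma^2(1+|x|)$.
\item[(iii)] If $\Theta$ is a $[0,1]$-valued random variable with mean $\Phi(x)$, then $|\E\,\Theta(\nm\xi^2-j)|\le C\Phi'(x)(\sqrt j+|x|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Oddness is immediate. The Lipschitz bound is from~\cite{Salman}. Let $u$ be a unit vector. Among $[0,1]$-valued functions of $z$ with a given mean, a half-space indicator has the largest correlation with $u^\top z$. Hence $u^\top\nabla\E\varphi(x+z)=\E[\varphi(x+z)u^\top z]\le\Phi'(F_\varphi(x))$, and the chain rule gives $\nm{\nabla F_\varphi}\le1$.

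For the other parts we use the Gaussian hazard rate $\mathsf h=\Phi'/Q=-(\log Q)'$. It satisfies $0<\mathsf h'<1$, and $\mathsf h(y)\asymp1+y$ for $y\ge-1/2$.

(ii) By symmetry assume $y=\E\Upsilon\ge0$. Concavity of $\log Q$ and Gaussian concentration give
\[
\E Q(\Upsilon)\le Q(y)\,\E e^{-\mathsf h(y)(\Upsilon-y)}\le Q(y)e^{\sigma^2\mathsf h(y)^2/2}.
\]
Jensen's inequality, $\mathsf h'<1$ and $\operatorname{Var}\Upsilon\le\sigma^2$ give $\E Q(\Upsilon)\ge Q(y)e^{-\sigma^2/2}$. Thus $|\log Q(x)-\log Q(y)|\le C\sigma^2(1+y)^2$. On $[(y-1)/2,\infty)$ we have $\mathsf h\ge(1+y)/C$. For small $\sigma$ this forces $|x-y|\le C\sigma^2(1+y)$, and then $1+y\le2(1+|x|)$.

(iii) Replacing $\Theta$ by $1-\Theta$ if needed, assume $\E\Theta=Q(|x|)$. The $L^k$ norm of $\nm\xi^2-j$ is at most $C(\sqrt{jk}+k)$. Take $k=2+x^2$, for which $Q(|x|)^{-1/k}\le C$. H\"older's inequality bounds the expectation by
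\[
CQ(|x|)^{1-1/k}(\sqrt{jk}+k)\le CQ(|x|)(1+|x|)(\sqrt j+|x|)\le C\Phi'(x)(\sqrt j+|x|).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

\paragraph{The observed plane.}
Use Step 1 with $\Sigma=I$. The training set is equivalent to $(U,W)$, where $U=A+H$ and $W$ is independent of $(M,U)$. Let
\[
P_0=N^{1/2}GN^{1/2}+dI,\qquad q_b=P_0^{-1/2}A^\top\mu_b .
\]
The vectors $q_b$ depend only on $G$, $N$ and $d$. Their Gram matrix is $J$, and $\nm{q_b}^2\le R_+$. The sets $\mathcal F$ and $\mathcal E$ depend only on $J$, so we may use these vectors in their definition.

Put $Y_0=UP_0^{-1/2}$. By~\eqref{eq:gauss} with $F=A,\mu_\pm$ and $L=I$, with high probability at every orientation,
\[
\nm{Y_0^\top Y_0-I}\le C\sqrt{t/d},\qquad\nm{Y_0^\top\mu_b-q_b}=\nm{P_0^{-1/2}H^\top\mu_b}\le C\zeta .
\]
The learner can compute $Y=Y_0(Y_0^\top Y_0)^{-1/2}$. Its columns are an orthonormal basis of the column space $\mathcal L$ of $U$, and on the event above
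\begin{equation}\label{eq:plane}
\nm{Y^\top\mu_b-q_b}\le C\zeta\qquad(b=\pm1).
\end{equation}

\paragraph{Part (a).}
Put $\varphi(x)=(f(x)+1-f(-x))/2$. This function is symmetric, and $\Gamma_b(f)=F_\varphi(\mu_b)$. Let $m_b=YY^\top\mu_b$ and
\[
\sigma_b^2=\frac{R_+-\nm{m_b}^2}{d-2}\le\frac{2\zeta^2}{t}.
\]
The posterior density of $M$ with respect to its prior is proportional to $\exp(\tr U^\top MN^{1/2})$. So the posterior is invariant under the orthogonal maps that fix $\mathcal L$ pointwise. Condition on the data, the learner's randomness and $m_\pm$. This fixes $\varphi$ and determines whether~\eqref{eq:plane} holds; assume that it does. Then $\nm{m_b}\le s_b+C\zeta$. By the invariance, each $\mu_b$ has the law of
\[
m_b+\sigma_b\sqrt{d-2}\;\xi/\nm\xi,\qquad\xi\text{ standard Gaussian on }\mathcal L^\perp .
\]
This point is at distance $\sigma_b|\nm\xi-\sqrt{d-2}|$ from $m_b+\sigma_b\xi$. Lemma~\ref{lem:smooth}(i) and Gaussian concentration therefore give, with high probability,
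\begin{equation}\label{eq:conc}
|\Gamma_b(f)-\E F_\varphi(m_b+\sigma_b\xi)|\le C\sigma_b\sqrt t\le C\zeta\qquad(b=\pm1).
\end{equation}

If $f$ is linear, then $F_\varphi(x)=w^\top x/\nm w$. The expectation in~\eqref{eq:conc} equals $u^\top Y^\top\mu_b$, where $u=Y^\top w/\nm w$ has norm at most one. With~\eqref{eq:plane}, this proves the linear claim.

For general $f$ and $\sigma\ge0$, define a symmetric function on $\R^2$ and its margins by
\[
\varphi_\sigma(x)=\E\varphi\big(Yx+\sqrt{1+\sigma^2}\,\xi\big),\qquad x_b(\sigma)=F_{\varphi_\sigma}(Y^\top\mu_b).
\]
Then $\Phi(x_b(\sigma))=\E\Phi(F_\varphi(m_b+\sigma\xi))$. By Lemma~\ref{lem:smooth}(i), $|x_b(\sigma)|\le\nm{m_b}\le\sqrt{R_+}\le\sqrt d$. Lemma~\ref{lem:smooth}(ii) and~\eqref{eq:conc} now give
\[
|\Gamma_b(f)-x_b(\sigma_b)|\le C\zeta(1+s_b).
\]

It remains to use the same $\sigma$ for both groups. Let $z\sim\mathcal N(0,I_2)$. Differentiating the Gaussian density in its variance gives
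\[
\frac{\partial\,\Phi(x_b(\sigma))}{\partial(\sigma^2)}
=\frac{\E\big[\varphi(m_b+Yz+\sqrt{1+\sigma^2}\,\xi)\,(\nm\xi^2-(d-2))\big]}{2(1+\sigma^2)} .
\]
By Lemma~\ref{lem:smooth}(iii), $|\partial x_b/\partial(\sigma^2)|\le C\sqrt d$. Take $\sigma=\max\{\sigma_+,\sigma_-\}$. Then $0\le\sigma^2-\sigma_b^2\le\nm{m_b}^2/(d-2)$, so
\[
|x_b(\sigma)-x_b(\sigma_b)|\le C\nm{m_b}^2/\sqrt d\le C\zeta(1+s_b).
\]
Finally, $|x_b(\sigma)-F_{\varphi_\sigma}(q_b)|\le C\zeta$ by~\eqref{eq:plane}. The point $g_b=F_{\varphi_\sigma}(q_b)$ lies in $\mathcal F$, which proves (a).

\paragraph{Part (b).}
Let $g_b=F_\varphi(q_b)$ with $\varphi$ symmetric on $\R^2$. Output $f(x)=\varphi(Y^\top x)$. Then $\Gamma_b(f)=F_\varphi(Y^\top\mu_b)$, and the claim follows from~\eqref{eq:plane} and Lemma~\ref{lem:smooth}(i). If $\varphi$ is a half-plane rule, then $f$ is linear up to a null set.

\paragraph{Part (c).}
The stated $v$ gives $\bar c=(G+dN^{-1})^{-1}G\lambda$. Hence $G\bar c=J\lambda$ and $\bar c^\top(G+dN^{-1})\bar c=\lambda^\top J\lambda$. Substitute these in~\eqref{eq:iso}.

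\paragraph{Part (d).}
By Lemma~\ref{lem:smooth}(i), for all $b,b'\in\{\pm1\}$,
\[
F_\varphi(q_b)+F_\varphi(q_{b'})=F_\varphi(q_b)-F_\varphi(-q_{b'})\le\nm{q_b+q_{b'}} .
\]
This is~\eqref{eq:pentagon}. Conversely, let $\Omega$ be the union of the two open discs with centers $q_b$ and radii $\varrho_b$. The inequalities $\varrho_b+\varrho_{b'}\le\nm{q_b+q_{b'}}$ show that $\Omega$ and $-\Omega$ are disjoint. Let $\varphi$ equal $1$ on $\Omega$, $0$ on $-\Omega$, and $1/2$ elsewhere. With $z\sim\mathcal N(0,I_2)$,
\[
Q(F_\varphi(q_b))\le\Pr[\nm z\ge\varrho_b]=e^{-\varrho_b^2/2}.
\]
This proves (d) and the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:tradeoff}}

Here $\zeta\to0$, and $d\to\infty$ because $s_-^2\le R_+$. The matrix $J$ is diagonal, so $s_0^2=s_+^2+s_-^2$ and
\[
\mathcal E=\{g:\ g_+^2/s_+^2+g_-^2/s_-^2\le1\}.
\]
For $x\ge0$ we have $x^2\le2\log(1/Q(x))\le(x+2)^2$. Claim (i) follows from parts (a) and (d).

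For (ii), apply (d) and (b) with $\varrho_-=s_-$ and $\varrho_+=s_+-s_-$.

For (iii), note that $s_0=2s_-$. So $\varrho_\pm=s_-$ is admissible in (d), and it is optimal by (i). On $\mathcal E$, the maximum of $\min\{g_+,g_-\}$ is $(s_+^{-2}+s_-^{-2})^{-1/2}=\sqrt3\,s_-/2$. Part (a) bounds every linear learner by this value plus $o(1)$, and a half-plane rule in (b) attains it. \qed

\end{document}
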